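# Planar Graph Orientation Has No Dichotomy Unless P = NP: Prescribing the Complexity of Consistency, Promise-Inference, and Uniqueness

Claude

*Autonomous unpublished manuscript*

## Abstract

Planar graph orientation asks for directions on the edges of a planar network that satisfy a constraint, or gadget, at every vertex. The MIT Hardness Group used three such problems to analyze Minesweeper: consistency, promise-inference, and uniqueness. They proved all three hard for a small set of gadgets. We show that, unless P = NP, their result cannot be extended to a dichotomy for all finite gadget sets.

For any languages $A,B,C$ in NP, we construct a finite gadget set whose consistency problem is equivalent to $A$, whose uniqueness problem is equivalent to $B$, and whose promise-inference problem is equivalent to the disjoint union of $A$, $B$, and $C$. The equivalences are under polynomial-time Turing reductions. Hence, if P ≠ NP, each problem can have intermediate complexity, and it is undecidable whether a given gadget set makes it easy. It also follows that every language in NP is equivalent to a Boolean constraint satisfaction problem with two occurrences per variable. Our gadgets are large and asymmetric, and our gadget sets contain no constants.

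## 1 Introduction

Many hardness proofs for puzzles go through graph orientation. One builds a few gadgets inside the puzzle, connects them with two-state wires, and cites a theorem saying that networks of those gadgets are hard.

The MIT Hardness Group [MHT24] developed this method for Minesweeper. They defined three planar graph orientation (PGO) problems, corresponding to whether a board has a solution, whether it has a safe click, and whether it can be won without guessing. All three are hard for any gadget set that contains a generalized fanout, fixed terminals, free terminals, and the 1-in-3 gadget.

The best possible improvement would be a classification in the style of Schaefer [Sch78]: a test that takes a finite gadget set and says, for each problem, either "polynomial time" or "hard." For consistency, there is such a test for symmetric gadgets in the presence of fixed terminals [MAD+26]. We prove that there is none in general, unless P = NP.

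Write $\equiv$ for equivalence under polynomial-time Turing reductions, and $\oplus$ for disjoint union of languages.

**Theorem 1.1.** *For any $A,B,C\in\mathrm{NP}$, there is a finite gadget set $S$ such that*

1. *PGO consistency with $S$ is $\equiv A$;*
2. *PGO uniqueness with $S$ is $\equiv B$;*
3. *PGO promise-inference with $S$ is $\equiv A\oplus B\oplus C$.*

*The same equivalences hold if we drop planarity, or add any of the free terminal, the NOT gate, and the crossover to $S$. The set $S$ can be computed from polynomial-time reductions of $A,B,C$ to 3SAT.*

So consistency and uniqueness can be prescribed independently, and promise-inference can be given any NP degree above both.

Encoding a computation in a grid of gadgets is routine. The difficulty is the upper bound, which has to hold for *every* network. Any port may be wired to any other, each edge carries one bit, and only two gadgets see that bit. A miswired network could therefore express a problem much harder than the intended one.

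Our gadgets have a default behavior in which each one only checks the parity of its in-degree. If these parity conditions are consistent, the network is easy to satisfy. Otherwise some gadget has to break its condition. It may do so by sending a signal that a correctly wired neighborhood would refuse, or by taking part in the intended computation. We show that every network can be analyzed by looking for such signals and by solving correctly wired grids.

In Section 2, we define the three problems and review earlier classifications. In Section 3, we build the gadgets and reduce arbitrary networks to grids. In Section 4, we choose what the grids compute, prove Theorem 1.1, and derive its consequences.

## 2 Prior work and definitions

### 2.1 Decision problems

We follow [MHT24]. A ***gadget*** has a cyclically ordered finite set of ports and a set of legal states, where a ***state*** gives each port the value 0 or 1. A ***network*** consists of copies of gadgets whose ports are paired up by edges. As in [MAD+26], loops and parallel edges are allowed. A planar network comes with an embedding that respects the port orders.

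An ***assignment*** directs every edge, and a port has value 1 when its edge points in. A ***solution*** is an assignment that puts every gadget in a legal state.

The ***free terminal*** has one unconstrained port, and a ***fixed terminal*** has one port with a forced value. The ***NOT gate*** has two ports with equal values. The ***crossover*** behaves like two independent edges that cross. The ***1-in-3 gadget*** has three ports, exactly one of which has value 1. A ***generalized fanout*** has at least three ports and exactly two legal states, which are complementary.

Each problem below takes a planar network of gadgets from a fixed finite set $S$.

**Problem 2.1.** ***Consistency:*** does the network have a solution?

**Problem 2.2.** ***Uniqueness:*** given one solution, is it the only one?

**Problem 2.3.** ***Promise-inference:*** the input also lists some legal states at each vertex, called its *semilocal constraint*. An edge is *locally free* if neither of the lists at its ends fixes its direction. It is promised that solutions use only listed states, and that one of the following holds:

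- some locally free edge has the same direction in all solutions; or
- every listed state occurs in a solution.

The answer is yes in the first case and no in the second.

### 2.2 Known classifications

Graph orientation is closely related to Boolean ***edge CSP***, the constraint satisfaction problem in which each variable occurs in exactly two constraints.

Feder [Fed01] studied edge CSP for languages containing both constants. If such a language has an NP-hard CSP and contains a relation that is not a $\Delta$-matroid, then its edge CSP is NP-hard. Kazda, Kolmogorov, and Rolínek [KKR18] gave a polynomial-time algorithm for even $\Delta$-matroids, which completed a dichotomy for planar Boolean CSP with unrestricted occurrences. The paper [MAD+26] gives planar and nonplanar dichotomies for symmetric orientation gadgets with constants, and for several related families. The counting version of Boolean edge CSP on general graphs has a dichotomy even without constants [LMW26].

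The closest negative result is due to Whistler [Whi26]. Unless FP = #P, tractability is undecidable for planar counting problems, including bipartite planar Holant on two values and planar Holant on three. His construction locks a hard "payload" behind a planar word problem, and each resulting problem is either easy or #P-hard. We borrow that term, but our lock is different and does not depend on planarity. We know of no earlier non-dichotomy result for Boolean decision problems with two occurrences per variable.

Three older ideas enter the proof. Feder and Vardi [FV98] showed that certain logical classes have no dichotomy by encoding computations while keeping malformed inputs harmless. Our default behavior is a system of Tseitin parity constraints [Tse68]. Lemma 4.1 is a small extension of Gottlob's construction of supersymmetric formulas [Got12].

### 2.3 Signed networks

In a ***signed network***, each edge is either ***ordinary***, so that its two ports have different values, or ***twisted***, so that they have equal values. Either kind has two states, and ***switching*** an edge changes its state. The ***reverse*** of an assignment switches every edge. Signed networks need not be planar.

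NOT gates and crossovers can be absorbed into signed edges without changing the solutions. This may leave closed loops that meet no gadget, which are trivial to analyze. So it suffices to prove our upper bounds for signed networks with free terminals.

The ***support*** of a network is the set of pairs (edge, state) that occur in some solution. It is ***full*** if it contains every pair. The support determines the answer to promise-inference.

## 3 The cable framework

In this section, we turn a set of tiles into a set of gadgets whose networks are no harder than tiled rectangles.

### 3.1 Tiles as gadgets

**Definition 3.1.** A ***tile*** has a nonempty subset of the sides north, east, south, and west, a color on each side, and a ***payload***, which is a gadget with those sides as ports. The ***type*** of a side is its direction together with its color. Two types ***match*** if they have opposite directions and equal colors. A ***corner*** is a tile with no west side and no south side.

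A ***board*** is a rectangle of tiles in which adjacent sides match, and the missing sides are exactly those on the border. We view a board as a planar network of payloads.

A finite tile set is ***regular*** if it has two properties.

- Tiles that match horizontally agree on whether they have a north side and on whether they have a south side. Tiles that match vertically agree in the same way about east and west.
- Each tile has a class in $\mathbb Z_2^2$. A horizontal match changes exactly the first coordinate, and a vertical match changes exactly the second.

Any tile set can be made regular by recording this information in its colors.

Fix a regular tile set. Let $m\ge4$ be the number of direction–color pairs, and give these types distinct numbers $a_\tau\in\{5,\dots,m+4\}$. Write $\bar\tau$ for the type matching $\tau$. Set
$$q=m+12,\qquad k=30q.$$

We replace each side of a tile by a ***cable*** of $k$ consecutive ports. The ***count*** of a cable is the number $i$ of its ports with value 1, and its ***level*** is $\min(i,k-i)$.

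- A cable is ***calm*** if its level is at least $q$.
- A north or east cable is ***loud*** if its level is $q-7$, $q-2$, or $q-1$. A south or west cable is loud if its level is $q-6$, $q-5$, $q-4$, or $q-3$.
- A cable of type $\tau$ ***rings*** if it is loud, or has count $a_\tau$, or has count $k-a_\sigma$ for some $\sigma\ne\bar\tau$.

**Definition 3.2.** The gadget for a tile has four kinds of legal state.

1. ***Calm.*** All cables are calm. The total count is odd if the tile is a corner, and even otherwise.
2. ***Ringing.*** Every cable is calm or rings, and at least one rings.
3. ***Probing.*** The non-calm cables and their levels are exactly one of the following:
$$\{\text{east }1\},\quad \{\text{west }1,\text{ north }2\},\quad \{\text{south }2,\text{ west }3\},\quad \{\text{east }3,\text{ south }4\},\quad \{\text{north }4\}.$$
4. ***Strict.*** All cables have level 0, and their values form a legal state of the payload.

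Let $S$ be the set of these gadgets. The ***thickening*** of a board is the planar network obtained by replacing each tile with its gadget and each edge with $k$ parallel ordinary edges.

Ringing will detect cables that are connected incorrectly, and probing will detect squares of the grid that fail to close. The non-calm levels used by strict, probing, and ringing states lie in the disjoint ranges $\{0\}$, $[1,4]$, and $[5,q-1]$. A non-calm cable in a legal state is either loud or has level at most $q-8$.

In any assignment, call a gadget ***off*** if its total count has the wrong parity for a calm state. In a solution, every off gadget has a non-calm cable.

Switching the edges of a path toggles whether its two endpoints are off. This gives the following standard fact.

**Fact 3.3.** *Fix an assignment of a signed network $N$, a set $F$ of edges, and a set $X$ of vertices. We can switch edges outside $F$ so that every off gadget lies in $X$ if and only if each component of $N-F$ avoiding $X$ contains an even number of off gadgets.*

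In a network without free terminals, the parity of the number of off gadgets does not depend on the assignment. We call the network ***even*** or ***odd*** accordingly. All its degrees are even, so all its edge cuts have even size.

### 3.2 Calming

An ***even subgraph*** is an edge set with even degree at every vertex. Switching one does not change which gadgets are off. Our main tool says that such switches can calm the rest of a network after part of it has been fixed.

**Lemma 3.4.** *Let $N$ be a signed network of gadgets from $S$, possibly with extra vertices of even degree that have no cables. Let $P$ be a set of cables, and let $F$ be a set of edges containing every edge that meets $P$. Call an end of an edge of $F$ outer if it is not a port of $P$, and let $b$ be the number of outer ends. Suppose that either*

*(a) $b\le 2k/3$; or*

*(b) $N$ is 4-edge-connected, $P=\{c\}$, $F$ is the set of edges meeting $c$, and fewer than $2k/3$ edges join $c$ to any one other cable.*

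*Then, starting from any assignment, we can make every cable outside $P$ calm by switching an even subgraph of $N-F$.*

*Proof.* We treat the cables outside $P$ one at a time. We maintain a graph $H$, initially $N-F$, and only switch even subgraphs of $H$. The ***rank*** of a set of ports is the dimension over $\mathbb F_2$ of the space of changes that such switches can make to their values.

*Treating a cable.* Suppose that a cable $d$ has rank at least $2q$. Since its rank is at least 2, some even subgraph changes one port $i$ of $d$ but not another port $j$, where both ports lie on edges of $H$. Switch this subgraph if necessary so that $i$ and $j$ have different values. Then detach $i$ and $j$ from their vertex in $H$ and attach them to a new vertex of degree 2. From now on they change together, so they stay different.

This step imposes one linear condition on the even subgraphs. It lowers the rank of any other cable by at most 1, and the rank of the ports remaining in $d$ by at most 2. We can therefore perform it $q$ times, after which $d$ is permanently calm.

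*At most one untreated cable has rank below $3q$.* Detaching ports does not change the parity of any degree. Since cables have even size, every odd-degree vertex of $H$ carries an outer end.

Decompose $H$ into edge-disjoint cycles and a forest. Let $\lambda(d)$ be the number of ports of an untreated cable $d$ that lie on the forest or on $F$. Each cycle uses at most two ports of $d$, and the cycles that use such ports give independent changes. Hence
$$\operatorname{rank}(d)\ge (k-\lambda(d))/2. \tag{1}$$

The forest edges at the vertex of $d$ lead away to distinct leaves, and each leaf carries an outer end. The ports of $d$ on $F$ are also outer ends. Thus $\lambda(d)\le b$.

For two untreated cables $d,d'$, first discard the two end edges of the forest path between their vertices, if there is one. The same count then gives
$$\lambda(d)+\lambda(d')\le b+2\le k+2.$$
By (1), at least one of the two has rank at least $k/4-1/2\ge3q$.

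*Initially every cable outside $P$ has rank at least $2q$.* In case (a), inequality (1) gives rank at least $k/6$.

In case (b), let $j<2k/3$ be the number of edges joining $d$ to $c$. The rank of $d$ is the cycle rank of the graph obtained from $H$ by contracting every edge that does not meet $d$. Every remaining edge is incident to the contracted vertex containing $d$. Let $s$ be the number of other contracted vertices that have exactly one edge.

Each loop contributes 1 to the rank and uses at most two ports of $d$. Each other vertex with $a\ge2$ edges contributes $a-1\ge a/2$. So the rank is at least $(k-j-s)/2$.

Consider one of the $s$ vertices, and suppose it does not contain the gadget of $c$. By 4-edge-connectivity, it has at least three edges to $c$ in $N$. Only $k-j$ ports of $c$ are available for these edges, so $s\le(k-j)/3+1$. The rank is therefore at least
$$(k-j)/3-1/2\ge k/9-1/2\ge2q.$$

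*The order of treatment.* Always treat an untreated cable of least rank. All other untreated cables have rank at least $3q$ beforehand, so they have rank at least $2q$ afterward. Thus every cable can be treated. ∎

**Corollary 3.5.** *A connected signed network that is even, or that contains a free terminal, has a solution with all cables calm, and has full support.*

*Proof.* Merge the free terminals, if any, into one extra vertex, which has even degree. Fact 3.3 gives an assignment with no off gadget. Lemma 3.4 with $P=F=\emptyset$ makes it calm. Its reverse is also a solution. ∎

### 3.3 Leaks

Throughout Sections 3.3 and 3.4, $N$ is an odd, 4-edge-connected signed network of gadgets from $S$. A network with one vertex counts as 4-edge-connected.

**Definition 3.6.** Two cables joined by at least $2k/3$ edges form a ***junction***. Every remaining cable forms a junction by itself. Write $F_J$ for the set of edges meeting a junction $J$.

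A two-cable junction is a ***link*** if

- each edge of $F_J$ either joins the two cables or is an ordinary loop within one cable; and
- the joining edges are all ordinary or all twisted.

The two cables of a link have the same number of loops, and each loop contributes exactly 1 to the count. So their counts sum to $k$ if the joining edges are ordinary, and are equal otherwise. In both cases their levels are equal.

**Definition 3.7.** A junction $J$ that is not a link ***leaks*** if there is an assignment in which every cable of $J$ is calm or loud, and every off gadget has a loud cable in $J$.

We can test for a leak in polynomial time, by trying all states of the edges in $F_J$ and applying Fact 3.3.

If $J$ leaks, then $N$ has full support. Indeed, Lemma 3.4 applies with $P=J$ and $F=F_J$, by (a) for two cables and by (b) for one. It produces a solution whose only non-calm cables are loud. Loudness depends only on level, so the reverse is also a solution.

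The next lemma says that a junction which is not a link leaks whenever it can carry a low level.

**Lemma 3.8.** *Let $J$ be a junction that is not a link. Suppose that in some assignment, a cable $c$ of $J$ has level at most $q-7$, and every off gadget has a cable in $J$. Then $J$ leaks.*

*Proof.* Partition the ports of $J$ into ***blocks*** as follows.

- Each edge with both ends in $J$ gives a block of size 2.
- Each component of $N-F_J$ having no cable in $J$ gives a block, consisting of the ports whose edges lead to it. This block has even size, which is at least 4.
- The remaining ports form one last block, of even size and possibly empty.

Call a pattern of values on $J$ ***admissible*** if it extends to an assignment in which every off gadget has a cable in $J$. By Fact 3.3, admissibility prescribes the parity of each block other than the last, and imposes no other condition.

Blocks have even size, so the complement of an admissible pattern is admissible. We may thus assume that $c$ has at most $q-7$ ones in some admissible pattern. Let $h$ be the number of blocks inside $c$ whose prescribed parity is odd. Then $h\le q-7$.

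Suppose first that $J=\{c\}$. Put a single 1 in each of those $h$ blocks, and then add ones two at a time within blocks. This gives admissible patterns with counts $h,h+2,\dots$, up to at least $k/2$. The cable $c$ has two consecutive loud levels, and both are at least $h$. One of them is attained, so $J$ leaks.

Now suppose that $J=\{c,c'\}$. After exchanging the names 0 and 1 on $c'$ if necessary, at least $k/3$ joining edges require equal values. Call these edges ***aligned***. The exchange preserves levels, and the conditions on blocks remain parity conditions.

Start with all zeros on $c$ and all ones on $c'$. Let $r$ be the number of blocks with the wrong parity. Flip one port in each of them, choosing a port of $c'$ when possible. The result is admissible. It has $h$ ones on $c$ and $h+D$ ones on $c'$, where $D=k-r$.

There are at most $k$ nonempty blocks, so $D\ge0$. If $D=0$, then every block has size 2 and had the wrong parity. Every block is then an aligned edge or an ordinary loop, which makes $J$ a link. Hence $D\ge1$.

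All aligned edges now have value 0 at both ends. For $h\le t<q$, switch $t-h$ of them. Then $c$ has level $t$, while $c'$ has $t+D$ ones and at least $k/3-q\ge q$ zeros. So $c'$ is calm if $t+D\ge q$, and has level $t+D$ otherwise. Choose $t$ from the following table.

| $c$ | $c'$ | $D$ | $t$ | $c'$ becomes |
|---|---|---|---|---|
| north or east | north or east | $1$ | $q-2$ | loud |
| north or east | south or west | $1$ | $q-7$ | loud |
| north or east | any | $\ge2$ | $q-2$ | calm |
| south or west | north or east | $\le3$ | $q-2-D$ | loud |
| south or west | south or west | $\le3$ | $q-6$ | loud |
| south or west | any | $\ge4$ | $q-4$ | calm |

In every row $c$ is loud. Extend the pattern to an assignment as in the definition of admissibility. If $c'$ is also loud, we have a leak.

If $c'$ is calm, the only possible obstacle is that its gadget is off and differs from the gadget of $c$. In that case, switch one more aligned edge. This repairs the parity and keeps $c'$ calm. It also keeps $c$ loud, because $t+1$ is a loud level in both of the calm rows. ∎

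A solution may have many off gadgets, so Lemma 3.8 does not apply to it directly. We next isolate a part of the solution to which it does apply.

Form a graph $\Gamma$ whose nodes are the gadgets and the junctions. For each cable, connect its gadget to its junction. Also connect two junctions when an edge of $N$ runs between them. Given a solution, a ***cluster*** is a connected component of the subgraph formed by the gadget–junction edges of the non-calm cables.

**Lemma 3.9.** *If $N$ has no leak, then every solution has a cluster whose junctions are all links.*

*Proof.* Contract each cluster in $\Gamma$ to a node, weighted by its number of off gadgets. Give all other nodes weight 0. The total weight is odd.

Root a spanning tree, and choose a lowest node whose subtree has odd weight. Its child subtrees have even weight, and so does the part of the tree outside its subtree. The chosen node thus has odd weight and is a cluster $K$. Moreover, every component of $\Gamma-K$ has an even number of off gadgets.

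Let $J$ be a junction of $K$. The components of $N-F_J$ have the same sets of gadgets as the components of $\Gamma-J$. Each component of $K-J$ contains a gadget with a non-calm cable in $J$. So a component of $\Gamma-J$ with no such gadget is disjoint from $K$, and has an even number of off gadgets.

By Fact 3.3, there is an assignment agreeing with the solution on $F_J$ in which every off gadget has a non-calm cable in $J$.

Suppose that $J$ is not a link. If all its non-calm cables are loud, then it leaks by definition. Otherwise one of them has level at most $q-8$, and it leaks by Lemma 3.8. Both cases contradict the hypothesis. ∎

### 3.4 Faults

It remains to understand signals that travel along links.

**Definition 3.10.** A ***ringing fault*** is a link together with states on its edges that make both cables ring.

A ***probing fault*** is a nonempty set of links together with states on their edges that give their cables levels in $[1,4]$. We require that every gadget involved would be in a probing state if its other cables were calm.

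**Lemma 3.11.** *Every fault extends to a solution, and can do so with either state on any given edge outside its links. A network with a fault has at least two solutions, and one with a probing fault has full support. In polynomial time, we can list all ringing faults and test for a probing fault.*

*Proof.* Let $F$ be the set of edges of the fault. Every component of $N-F$ contains a gadget of the fault. By Fact 3.3, we can arrange that only these gadgets are off. Lemma 3.4 with $b=0$ then calms all other cables, giving a solution. Switching all edges outside $F$ gives a solution too.

A link of positive level has either a loop, which we can switch, or two joining edges with different values on a cable, which we can exchange. Neither operation changes a count, so there are at least two solutions. Probing states depend only on levels, so the reverse of our solution for a probing fault is also a solution.

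Ringing faults have constant size and can be enumerated. For probing faults, observe that the direction and level of one non-calm cable determine the other non-calm cables and levels of its gadget. Start from each link and each level in $[1,4]$, and follow these implications. We find a probing fault exactly when every required cable lies in a link that can take the required level, and no gadget receives conflicting requirements. ∎

**Lemma 3.12.** *If $N$ has no leak, then every solution either contains a fault or makes every gadget strict. In the latter case, every cable lies in a link without loops.*

*Proof.* Take the cluster from Lemma 3.9. The cables of a link have equal levels, so all gadgets of the cluster have the same kind of state.

If they are ringing, any link of the cluster is a ringing fault. If they are probing, its links together form a probing fault. If they are strict, all their cables lie in links of the cluster. No edge leaves the cluster, so it contains every gadget. A link of level 0 has no loops. ∎

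**Lemma 3.13.** *Suppose that every cable of $N$ lies in a link without loops. Then $N$ is the thickening of a board, or has a probing fault, or has ringing faults whose extensions give full support.*

*Proof.* Consider a link between cables of types $\tau$ and $\tau'$.

- If it is twisted, give both cables count $k-a_\sigma$, where $\sigma\notin\{\bar\tau,\bar\tau'\}$.
- If it is ordinary and $\tau'\ne\bar\tau$, give them counts $a_\tau$ and $k-a_\tau$.

In both cases we obtain a ringing fault. Permuting the states of the joining edges and applying Lemma 3.11 gives full support.

We may therefore assume that all links are ordinary and join matching types. Following east and north links defines injective partial maps $\mathsf e$ and $\mathsf n$ on the gadgets.

Let $v_0$ have both an east side and a north side. By regularity, we can walk east, north, west, and south to obtain $v_1,v_2,v_3,v_4$. The gadgets $v_0,\dots,v_3$ have different classes, and $v_4$ has the class of $v_0$. If $v_4\ne v_0$, then all five are distinct, and giving the four links levels $1,2,3,4$ produces a probing fault. So we may assume that $\mathsf n\mathsf e(v)=\mathsf e\mathsf n(v)$ whenever $v$ has both sides.

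The sum of all counts is the number of edges, which is even. Since $N$ is odd, it must contain a corner $v$.

The walks east and north from $v$ terminate, because the maps are injective and $v$ is in neither image. Suppose these walks visit $w$ and $h$ gadgets, respectively. Put
$$v_{i,j}=\mathsf n^j\mathsf e^i(v)\qquad(0\le i<w,\ 0\le j<h).$$
By induction on $j$, regularity and commutation show that these gadgets are defined, that $\mathsf e(v_{i,j})=v_{i+1,j}$ for $i<w-1$, and that the missing sides are exactly those on the border of this rectangle.

No edge leaves these gadgets, so they make up all of $N$. They are distinct, because $i$ and $j$ are the numbers of steps one can take west and south from $v_{i,j}$. Thus $N$ is a thickened board. ∎

**Lemma 3.14.** *Every solution of a thickened board makes all gadgets strict. Its solutions therefore correspond bijectively to those of the board.*

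*Proof.* A thickened board has one corner, so it is odd. It is 4-edge-connected, and it has no leak because every junction is a link. By Lemma 3.12, it suffices to exclude faults.

The cables of a link have types $\tau,\bar\tau$ and counts summing to $k$. They cannot both be loud, since opposite directions have disjoint loud levels. The other ringing levels are below all loud levels, so the only remaining possibility is that the counts are $a_\sigma$ and $k-a_\sigma$. Name the types so that the cable with count $a_\sigma$ has type $\tau$. It rings only if $\sigma=\tau$, and its partner rings only if $\sigma\ne\tau$. So there is no ringing fault.

A probing fault would contain the five patterns of Definition 3.2 along a walk east, north, west, and south. On a board this walk ends where it starts, and one gadget cannot have both the first pattern and the last. ∎

### 3.5 Applying the framework

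**Proposition 3.15.** *Consider signed networks of gadgets from $S$ and free terminals. Each of the following tasks can be done in polynomial time with an oracle for the same task on boards:*

1. *deciding whether there is a solution;*
2. *computing the support;*
3. *deciding whether a given solution is unique.*

*Proof.* We handle components separately. By Corollary 3.5, we may assume that $N$ is connected, odd, and has no free terminals.

*The 4-edge-connected case.* If $N$ has a leak or a probing fault, its support is full. If it is a thickened board, which is easy to recognize, we use Lemma 3.14 and the oracle.

Otherwise, Lemmas 3.12 and 3.13 show that either the ringing faults give full support, or every solution contains a ringing fault. In both cases Lemma 3.11 describes the support. Each ringing fault contributes its own states on its link, and both states on every other edge. There is never exactly one solution in this case.

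*Two-edge cuts.* Suppose that two edges separate vertex sets $U$ and $V$. Delete the cut, and join the two loose ports of $U$ by a new edge. One choice of sign makes an odd network $U^{\mathrm{odd}}$, and the other makes an even network $U^{\mathrm{even}}$. Define $V^{\mathrm{odd}}$ and $V^{\mathrm{even}}$ similarly. All four are connected.

Since $N$ is odd, each of its solutions restricts to a solution of the odd network on one side and of the even network on the other.

Conversely, a solution of $U^{\mathrm{odd}}$ determines the values on the two loose ports of $V$. By parity, these values form a state of the new edge of $V^{\mathrm{even}}$. That network has full support, so the solution extends to $N$. The same holds with the sides exchanged. Thus
$$N\text{ has a solution}\iff U^{\mathrm{odd}}\text{ or }V^{\mathrm{odd}}\text{ has a solution}. \tag{2}$$
Recursion on (2) settles task 1.

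We need one further observation. Let $g$ be another edge of $V^{\mathrm{even}}$ that does not form a cut with the new edge. Then all four combinations of states on these two edges occur in solutions of $V^{\mathrm{even}}$. This follows from Fact 3.3 and Lemma 3.4, with $P=\emptyset$ and $b=4$.

Such an edge $g$ always exists, since the degrees are large enough that deleting the new edge leaves a cycle. Hence a network with a two-edge cut never has exactly one solution. This settles task 3.

For task 2, we ask whether a given edge $g$ can have a given state.

- If $g$ lies in a two-edge cut, split along that cut. The answer is yes exactly when $U^{\mathrm{odd}}$ or $V^{\mathrm{odd}}$ has a solution with the corresponding state on its new edge.
- Otherwise, take any two-edge cut, naming its sides so that $g$ lies in $V$. Then $g$ does not form a cut with the new edge of $V^{\mathrm{even}}$, since that would put $g$ in a two-edge cut of $N$. By the observation, the answer is yes exactly when $U^{\mathrm{odd}}$ has a solution or $V^{\mathrm{odd}}$ has one with the given state on $g$.

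Each step makes two recursive calls on disjoint vertex sets, so there are linearly many calls for each question. ∎

## 4 Hardness proofs

We now choose the tiles. For promise-inference, the reduction has to list the states that occur in solutions without knowing a solution. We first prepare formulas that make this possible.

### 4.1 Formulas

We assume that 3SAT instances have at least one clause, and three distinct variables in each clause.

**Lemma 4.1.** *From a 3SAT instance $\varphi$, we can compute in polynomial time a CNF formula $\psi$ with at most three literals per clause, a variable $y$ of $\psi$, and a polynomial-time test on assignments to at most three variables, such that:*

1. *$\psi$ is satisfiable if and only if $\varphi$ is;*
2. *if $\varphi$ is satisfiable, the test accepts exactly the assignments that extend to a satisfying assignment of $\psi$;*
3. *the test always accepts both assignments to $y$ alone.*

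*Proof.* Following [Got12], replace each variable by 13 copies. Replace each clause by all the clauses obtained by substituting, for each literal, the disjunction of 7 of its copies. These ***long clauses*** hold exactly when the majority values satisfy $\varphi$. So if $\varphi$ is satisfiable, any assignment to at most six copies extends to satisfy all long clauses.

To obtain $\psi$, split each long clause into a chain, using fresh auxiliary variables:
$$(\ell_1\lor w_1)\land(\lnot w_1\lor\ell_2\lor w_2)\land\dots\land(\lnot w_{20}\lor\ell_{21}).$$
The test accepts an assignment if it extends to satisfy the chains whose auxiliary variables it mentions. There are at most three such chains. Let $y$ be any copy. Properties 1 and 3 are immediate, as is the necessity of the test.

Suppose that the test accepts, and fix an extension satisfying those chains. The mentioned auxiliary variables cut their chains into segments, with at most two segments per mentioned auxiliary variable.

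A segment needs no true literal $\ell_i$ if its left auxiliary variable is 0 or its right one is 1. Otherwise it has a true literal in our extension, and that one literal lets us satisfy the whole segment.

Keep the values of these literals and of the mentioned copies. This fixes at most six copies. If $\varphi$ is satisfiable, extend their values to satisfy all long clauses, and then fill in the unmentioned auxiliary variables. ∎

From $\psi$ we form three formulas, using new variables $z$ and $y'$.

- $\theta_1$ is $\psi$.
- $\theta_2$ consists of the clause $\gamma\lor\lnot z$ for each clause $\gamma$ of $\psi$, and the clause $\lnot w\lor z$ for each variable $w$ of $\psi$.
- $\theta_3$ is $\theta_2$ with an extra variable $y'$ that occurs in no clause.

The satisfying assignments of $\theta_2$ are the all-zero assignment, and those of $\psi$ extended by $z=1$.

We extend the test to $\theta_2$ and $\theta_3$, allowing $z$ and $y'$ in addition to three variables of $\psi$. Ignore $y'$. Accept if all remaining values are 0, or if $z$ is not assigned 0 and the original test accepts. This test is again exact when $\varphi$ is satisfiable.

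### 4.2 Boards

Let $L_1=A$, $L_2=B$, and $L_3=C$. Given a pair $(i,x)$, reduce the question "$x\in L_i$?" to a 3SAT instance $\varphi$, and form $\theta_i$.

Lay out $\theta_i$ as a rectangular array of cells. An edge of the array has value 1 if it points north or east, and border edges have value 0. Use a row of wire for each variable, and route branches from these rows to one cell for each clause. Clauses have at most four literals, so four sides suffice. Each cell is empty, a piece of wire (possibly turning or branching), a crossing, or a clause. Unused sides are forced to 0.

This array has polynomial size, and its solutions correspond bijectively to the satisfying assignments of $\theta_i$. Each cell involves at most two variables, or the variables of one clause. We make sure that the row for $y$ contains two adjacent cells of plain wire.

Fix a polynomial-time one-tape Turing machine that reads its input as a pair $(i,x)$ and computes this array. It writes the rows of the array one at a time, from bottom to top, on a designated track. It enters a special state once after completing each row.

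Take the usual tile set whose boards are the halting computations of this machine, with one configuration per row (see [vEB97]). The border tiles force the bottom row to be an initial configuration, force the top row to be halting, and keep the head inside the rectangle. Let the horizontal colors also tell every tile whether its row is in the special state. Make the tile set regular, and assign payloads as follows.

- In a special row, a tile's payload is the cell written on its designated track, or the empty cell if nothing is written there.
- In any other row, the payload forces the horizontal edges to 0 and the two vertical edges to be equal.

Missing sides count as having value 0.

Every board is thus the array for some input $(i,x)$, stretched vertically and padded on the right. We can read $(i,x)$ from its bottom row. Conversely, we can construct a board for any $(i,x)$ in polynomial time.

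**Lemma 4.2.** *A board with input $(i,x)$ has a solution if and only if $i\ne1$ or $x\in A$. It has exactly one solution if and only if $i=2$ and $x\notin B$. Its support can be computed in polynomial time, given whether $x\in L_i$.*

*Proof.* Its solutions correspond to the satisfying assignments of $\theta_i$.

If $x\in L_i$, the test determines the support, and $y$ takes both values. If $x\notin L_i$, there are no solutions for $i=1$, only the zero solution for $i=2$, and the two solutions obtained from it by choosing $y'$ for $i=3$. ∎

### 4.3 The three decision problems

*Proof of Theorem 1.1.* Let $S$ be the gadget set of Definition 3.2 for these tiles. It is computable from the machine, and hence from the three reductions to 3SAT.

Proposition 3.15 and Lemma 4.2 give all three upper bounds. They also cover nonplanar networks, free terminals, NOT gates, and crossovers, by Section 2.3.

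For the lower bounds we use thickened boards, which are planar networks of gadgets from $S$. Lemma 3.14 identifies their solutions with those of the boards.

*Consistency.* The thickened board for $(1,x)$ has a solution exactly when $x\in A$.

*Uniqueness.* Give the thickened board for $(2,x)$ together with its zero solution. That solution is unique exactly when $x\notin B$.

*Promise-inference.* Take the thickened board for $(i,x)$. At each gadget, list the strict states that encode an assignment, accepted by the test, to the variables involved in that tile.

If $x\in L_i$, these are exactly the states that occur in solutions. The promise holds and the answer is no.

If $x\notin L_i$, every solution is zero apart from $y'$, and so uses only listed states. An edge between the two adjacent cells of plain wire for $y$ is locally free, by property 3 of Lemma 4.1. It has the same direction in all solutions (vacuously so when $i=1$). The promise holds and the answer is yes. ∎

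### 4.4 Consequences

**Corollary 4.3.** *Suppose that $\mathrm P\ne\mathrm{NP}$. There is a finite gadget set for which each of the three problems is neither solvable in polynomial time, nor NP-hard, nor coNP-hard. For each of the three problems, it is undecidable whether a given finite gadget set makes it solvable in polynomial time.*

*Proof.* Ladner's theorem [Lad75] gives a language in $\mathrm{NP}\setminus\mathrm P$ that is not NP-hard under polynomial-time Turing reductions. Use it for $A$, $B$, and $C$.

For undecidability, given a machine $M$, let
$$A=B=C=\{\varphi\in\mathrm{3SAT}: M\text{ halts on empty input within }|\varphi|\text{ steps}\}.$$
This language is empty if $M$ never halts, and NP-complete otherwise. The gadget set is computable from $M$. ∎

**Corollary 4.4.** *For every $A\in\mathrm{NP}$, there is a finite set of Boolean relations whose edge CSP is $\equiv A$. This holds for planar and for general instances, and whether variables occur exactly twice or at most twice.*

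*Proof.* In each gadget of $S$, complement the values on the south and west cables. An instance over the resulting relations is a signed network over $S$, with a free terminal for each variable that occurs only once. This gives the upper bound.

Every edge of a thickened board joins a complemented port to an uncomplemented one, so it becomes a single shared variable. This gives the lower bound. ∎

Finally, hardness can hold even when the sufficient condition of [MHT24] cannot be reached by simulation. A ***simulation*** is a network with dangling edges. The legal states of the simulated gadget are the patterns on those edges that extend to solutions.

**Corollary 4.5.** *There is a finite gadget set for which consistency is NP-hard and promise-inference and uniqueness are coNP-hard, but which simulates no fixed terminal, no 1-in-3 gadget, and no generalized fanout. It still simulates none of these when free terminals, NOT gates, and crossovers are added.*

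*Proof.* Take $A=B=C=\mathrm{3SAT}$. The lower bounds in Section 4.3 are many-one reductions, so they give the stated hardness.

Consider a simulation with one or three dangling edges, and absorb its NOT gates and crossovers. Some component has an odd number of dangling edges. All gadgets in $S$ have even degree, so this component contains a free terminal.

Merge its free terminals and the loose ends of its dangling edges into one extra vertex. Apply Fact 3.3 and Lemma 3.4, with $P=\emptyset$ and $F$ the set of its dangling edges. They show that every pattern on those edges extends to a solution of the component.

The simulated gadget therefore has a port that can be flipped by itself in any legal state. Fixed terminals, the 1-in-3 gadget, and three-port generalized fanouts have no such port. A larger generalized fanout would simulate a three-port one by placing free terminals on its other ports. ∎
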